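# Hypervolume Subset Selection in Two Dimensions: Interval Quotas and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypervolume subset selection problem asks for $k$ out of $n$ nondominated points that dominate the largest possible region. Kuhn et al. solved the two-dimensional case in $\mathcal O(n(k+\log n))$ time, and a recent result of Chi and Lian lowers this to $\mathcal O(n\log n)$. We show that the latter bound is optimal for every $k$ with $2\le k\le n-1$, for unsorted real input in the algebraic computation tree model. We then strengthen the algorithmic result in scope. The single cardinality constraint is replaced by $m$ lower and upper quotas on arbitrary, possibly overlapping, intervals of the front. For integer coordinates and total hypervolume $V$, an optimal subset is found deterministically in $(n+m)^{1+o(1)}\log(2V)$ time. For real coordinates, additive error $\varepsilon V$ is reached in $(n+m)^{1+o(1)}\log(2/\varepsilon)$ time. The known formulation that accommodates such quotas has quadratic size. The method applies to shortest paths in any digraph with the concave Monge property.

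## 1 Introduction

The hypervolume indicator of a finite set of objective vectors is the measure of the region that lies above a reference point and is dominated by the set [20]. Multiobjective optimizers use it to decide which solutions to keep. This leads to the hypervolume subset selection problem (HSSP): among $n$ nondominated points, choose $k$ whose indicator value is largest.

The HSSP is NP-hard in three dimensions [8]. In two dimensions, Bader [3] gave an $\mathcal O(n^2k)$ algorithm. Bringmann et al. [9] and Kuhn et al. [15, Theorem 16] reduced this to $\mathcal O(n(k+\log n))$. Kuhn et al. describe two formulations: an integral linear program with $\Theta(n^2)$ variables, and a shortest path problem with a prescribed number of links in a digraph with the Monge property. Through the second formulation, the algorithms of Bein et al. [4], Aggarwal et al. [1] and Schieber [17] apply. The best published bound that we know is due to Chi and Lian [10]. It is $\mathcal O(n\log(\min\{k,n-k\}+2))$ for sorted points, and hence $\mathcal O(n\log n)$ in general.

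All these fast algorithms control one count, the total number of selected points. A decision maker may also ask for at least five points around a knee, at most ten near an extreme, or bounds on every window of a given width. Such *interval quotas* can be added to the linear program of [15] without destroying the consecutive ones structure. The result is the dual of a flow problem with $\Theta(n^2+m)$ arcs. The path algorithms do not cover arbitrary quotas, since a dynamic program would have to remember a count for every interval it has entered and not yet left. We know of no subquadratic algorithm for this problem.

This article contains two results.

- **Any number of interval quotas can be handled in almost linear time** (Theorem 16). With $m$ quotas and polynomially bounded integer coordinates, an optimal subset is found deterministically in $(n+m)^{1+o(1)}$ time, whatever the number of selected points. Larger integers, or additive approximation for real coordinates, cost a factor logarithmic in the precision. The result holds for general Monge costs and for soft quotas (Theorem 15). The quota problem contains the maximum-weight closure problem (Theorem 18), which explains the use of a flow algorithm.
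- **The plain HSSP has complexity $\Theta(n\log n)$ for every $k$ with $2\le k\le n-1$**, for unsorted real input in the algebraic computation tree model (Theorem 20). Thus the $n\log n$ term in [9, 15] is needed even to select two points. A bound of this order was known for evaluating the indicator [6].

The first result is a gain in generality. For a single cardinality constraint it is slower than [10], and its exact version is not strongly polynomial.

The algorithm never writes down the quadratic formulation. Given Lagrange multipliers for the quotas, it replaces the reduced arc costs by a lower estimate with $\mathcal O(n\log(n+m))$ terms. One sparse circulation problem then shrinks the duality gap by a constant factor.

Several ingredients are borrowed. Lagrange multipliers for Monge paths appear in [1, 4], and repeated approximation of reduced costs is the idea of scaling [11]. The passage from interval constraints to flows goes back to Veinott and Wagner [18]; see [2] for convex penalties. We use the north-west corner rule [14] and the representation of a Monge matrix by its density, as in [12]. Approximation schemes based on Monge matrices have recently been developed for edit distance [13], and we claim no priority for the general idea of approximating such matrices.

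Section 2 fixes the notation and states the results that we cite. Section 3 decomposes the reduced costs, and Section 4 derives the sparse formulation. Section 5 gives the algorithm, Section 6 the lower bounds, and Section 7 some open questions.

## 2 Terminology and Basic Results

We write $t^+:=\max\{t,0\}$. An interval $[a,b]$ of indices consists of the integers from $a$ to $b$. Let $N=\{z^1,\dots,z^n\}\subset\mathbb R^2_{>0}$, $n\ge2$, be a set of nondominated points, with the origin as reference point. Except in Theorem 20, we assume that the points have been sorted, so that $z^i_1$ increases and $z^i_2$ decreases with $i$. Arithmetic operations and comparisons have unit cost.

**Definition 1 (Hypervolume Indicator):**
For $X\subseteq[1,n]$, let $S(X)$ be the area of the union of the boxes between the origin and the points $z^i$, $i\in X$. We put $V:=S([1,n])$.

**Definition 2 (HSSP with Quotas):**
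A *quota* consists of an interval $I\subseteq[1,n]$ and integers $0\le l\le u\le n$. A set $X$ satisfies it if $l\le|X\cap I|\le u$. The *HSSP with quotas* asks for a set that maximizes $S(X)$ among those satisfying $m$ given quotas.

The plain HSSP has the single quota $I=[1,n]$, $l=u=k$.

**Definition 3 (Monge Costs):**
Consider the digraph with nodes $0,\dots,n+1$ and an arc $(u,v)$ for all $u<v$. Arc costs $c$ are *Monge* if
$$c(u,v)+c(u',v')\le c(u,v')+c(u',v)\qquad\text{for all }u\le u'<v\le v'.\tag{1}$$
For $X\subseteq[1,n]$, let $c(X)$ be the cost of the path from $0$ to $n+1$ whose inner nodes are the elements of $X$.

Adding a function of $u$ and a function of $v$ to $c(u,v)$ preserves (1).

**Lemma 4 (Path Formulation [15]):** *With $z_1^0:=0$ and $z_2^{n+1}:=0$, let*
$$c(u,v):=\sum_{i=u+1}^{v-1}(z_1^i-z_1^{i-1})(z_2^i-z_2^v).$$
*These costs are nonnegative and Monge, and $c(X)=V-S(X)$. After $\mathcal O(n)$ preprocessing, each is available in constant time.*

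**Proof:**
If the path uses $(u,v)$ and $u<i<v$, then the $i$-th summand is the area lost in the vertical slab between $z_1^{i-1}$ and $z_1^i$. No area is lost in the slab of a selected point. Prefix sums express $c(u,v)$ as $z_1^uz_2^v$ plus a function of $u$ and a function of $v$. Hence the right side of (1) exceeds the left side by $(z_1^{u'}-z_1^u)(z_2^v-z_2^{v'})\ge0$. □

**Definition 5 (Hinge Term):**
A *count function* has the form $h(X)=\pm(|X\cap I|-\theta)$, where $I\subseteq[1,n]$ is an interval and $\theta\in\{0,\dots,n\}$. A *hinge term* is a function $\omega\,h(X)^+$ with a *weight* $\omega\ge0$.

Count functions take integer values between $-n$ and $n$. For Monge costs $c$ and $m$ hinge terms, we study the problem
$$(P)\qquad \mathrm{OPT}:=\min_{X\subseteq[1,n]}C(X),\qquad C(X):=c(X)+\sum_{j=1}^m\omega_j\,h_j(X)^+ .$$
A quota is enforced by two hinge terms of large weight. Smaller weights give soft quotas.

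We use three results from the literature.

**Theorem 6 (Monge Shortest Paths [19]):** *For real Monge costs available in constant time, the distances from node $0$ to all nodes can be computed in $\mathcal O(n)$ time.*

**Theorem 7 (Minimum-Cost Flow [7]):** *In a digraph with $M$ arcs and polynomially bounded integer demands, costs and capacities, an integral minimum-cost flow can be computed deterministically in $M^{1+o(1)}$ time.*

**Theorem 8 (Algebraic Computation Trees [5]):** *There are constants $c_1,c_2>0$ such that a tree accepting a subset of $\mathbb R^\nu$ with $\beta$ connected components has depth at least $c_1\log\beta-c_2\nu$.*

## 3 Preprocessing: Decomposition of the Reduced Costs

Call $\mu\in\mathbb R^m$ *admissible* if $0\le\mu_j\le\omega_j$ for all $j$. For such $\mu$, put
$$L(X,\mu):=c(X)+\sum_{j=1}^m\mu_jh_j(X),\qquad \Phi(\mu):=\min_{X\subseteq[1,n]}L(X,\mu).$$
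Since $\mu_jh_j\le\omega_jh_j^+$, we have $\Phi(\mu)\le\mathrm{OPT}$.

**Lemma 9 (Reduced Costs):** *In $\mathcal O(n+m)$ time one obtains constant-time access to Monge costs $r\ge0$ such that*
$$r(X)=L(X,\mu)-\Phi(\mu)\qquad\text{for all }X,\tag{2}$$
*and every node $v\ge1$ is entered by an arc of cost zero.*

**Proof:**
Up to a constant, $\sum_j\mu_jh_j(X)$ equals $\sum_{v\in X}q(v)$, where all values $q(v)$ are found by one prefix sum. Put $q(n+1):=0$. Use Theorem 6 to compute the distances $\pi(v)$ from node $0$ under the costs $c(u,v)+q(v)$. Then $r(u,v):=c(u,v)+q(v)+\pi(u)-\pi(v)$ has the stated properties. □

From (2) and the identity $\omega h^+-\mu h=(\omega-\mu)h^++\mu(-h)^+$ we get
$$C(X)-\Phi(\mu)=r(X)+\sum_{j=1}^m\Big((\omega_j-\mu_j)\,h_j(X)^++\mu_j\,(-h_j(X))^+\Big).\tag{3}$$
Every term on the right is nonnegative. A constant-factor approximation of $r$ therefore approximates the whole duality gap.

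We next write $r$ itself as a sum of hinge terms. For a nonnegative $n\times n$ array $d$, define the *quadrant sums*
$$P_d(s,t):=\sum_{a>s,\;b<t}d(a,b),\qquad P'_d(s,t):=\sum_{a\le s,\;b\ge t}d(a,b)\qquad(0\le s\le n,\ 1\le t\le n+1).$$

**Lemma 10 (Decomposition):** *Let $r$ be as in Lemma 9. There are numbers $\alpha(u)\ge0$ with $\alpha(0)=0$, and nonnegative arrays $d^+$ and $d^-$ supported on $a\le b$ and on $a<b$, respectively, such that*
$$r(u,v)=\alpha(u)+P_{d^+}(u,v)+P'_{d^-}(u,v)\qquad(u<v).\tag{4}$$
*For each arc, at least one of the two quadrant sums is zero. After $\mathcal O(n\log n)$ preprocessing, all values of $\alpha$, $P_{d^+}$ and $P'_{d^-}$ are available in constant time.*

**Proof:**
Let $\alpha(u):=\min_{v>u}r(u,v)$, and let $\tau(u)$ be the smallest minimizer. By (1), $\tau$ is nondecreasing. Hence it can be found in $\mathcal O(n\log n)$ time by treating the middle row and recursing on both sides. We have $\alpha(0)=0$ because $(0,1)$ is the only arc entering node $1$. The costs $R(u,v):=r(u,v)-\alpha(u)$ are nonnegative and Monge, and they still have a zero in every column.

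*Each row of $R$ is nonincreasing up to $\tau(u)$ and nondecreasing afterwards.* Write $\tau=\tau(u)$. For $v\ne\tau$, choose $p<v$ with $R(p,v)=0$, and apply (1) as follows.

- If $\tau<v\le n$ and $p\ge u$, then $R(u,v)+R(p,v+1)\le R(u,v+1)$.
- If $\tau<v$ and $p<u$, then $R(p,\tau)+R(u,v)\le R(p,v)+R(u,\tau)=0$.
- If $u+1<v<\tau$ and $p\le u$, then $R(p,v-1)+R(u,v)\le R(u,v-1)$.
- If $v<\tau$ and $p>u$, then $R(u,v)+R(p,\tau)\le R(u,\tau)+R(p,v)=0$.

In each case, $R(u,v)$ is at most its neighbor on the side away from $\tau$. This proves the claim.

Now put
$$R^+(u,v):=\min_{t\ge v}R(u,t),\qquad R^-(u,v):=\min_{u<t\le v}R(u,t).$$
By the claim, $(R^+,R^-)$ equals $(R,0)$ for $v\ge\tau(u)$ and $(0,R)$ for $v\le\tau(u)$. So $R=R^++R^-$, and both parts are available in constant time.

*Both parts are Monge.* Fix a sign, let $u<u'<v<v'$, and write $R^\pm(u,v')=R(u,p)$ and $R^\pm(u',v)=R(u',q)$ with $p,q$ in the respective ranges. Then $\min\{p,q\}$ lies in the range defining $R^\pm(u,v)$, and $\max\{p,q\}$ lies in the range defining $R^\pm(u',v')$. Thus
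$$R^\pm(u,v)+R^\pm(u',v')\le R(u,\min\{p,q\})+R(u',\max\{p,q\})\le R(u,p)+R(u',q).$$
The last step is an equality if $p\le q$ and is (1) otherwise.

Extend $R^+$ by zero to pairs with $v\le u$, and note that $R^+(u,u+1)=0$. Define
$$d^\pm(a,b):=R^\pm(a-1,b+1)+R^\pm(a,b)-R^\pm(a-1,b)-R^\pm(a,b+1)$$
for $a\le b$ in the case of $d^+$ and for $a<b$ in the case of $d^-$. All other entries are zero. These numbers are nonnegative by (1) and by $d^+(a,a)=R^+(a-1,a+1)$. Telescoping gives $P_{d^+}=R^+$ everywhere. Since $R^-(0,v)=R^-(u,n+1)=0$, it also gives $P'_{d^-}(u,v)=R^-(u,v)$ for $u<v$. This proves (4).

It remains to evaluate $P'_{d^-}(s,t)$ for $s\ge t$. This value is the total weight of $d^-$ in the rows $a\le s$ minus its total weight in the columns $b<t$. Row $a$ has weight $R^-(a,a+1)-R^-(a-1,a+1)$, and column $b$ has weight $R^-(b-1,b)-R^-(b-1,b+1)$. Prefix sums complete the preprocessing. □

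The path of $X$ has exactly $(1-|X\cap[a,b]|)^+$ arcs that jump over $[a,b]$, and exactly $(|X\cap[a,b]|-1)^+$ arcs inside $[a,b]$. Summing (4) along the path yields
$$r(X)=\sum_{u\in X}\alpha(u)+\sum_{a\le b}d^+(a,b)\,(1-|X\cap[a,b]|)^++\sum_{a<b}d^-(a,b)\,(|X\cap[a,b]|-1)^+.\tag{5}$$

## 4 A Sparse Circulation Formulation

Formula (5) may have $\Theta(n^2)$ hinge terms. We reduce their number by moving weight within the level strips of the quadrant sums.

**Lemma 11 (Sparsification):** *Let $d$ be a nonnegative $n\times n$ array with $P_d$ available in constant time. Let $\eta>0$, and let $\Gamma\ge2$ be a power of two. In $\mathcal O(n\log n\log\Gamma)$ time one can list a nonnegative array $\tilde d$ with $\mathcal O(n\log\Gamma)$ nonzero entries such that, at every $(s,t)$,*
$$P_{\tilde d}\le P_d\qquad\text{and}\qquad\min\{P_d,\Gamma\eta\}\le2P_{\tilde d}+\eta .$$
*The same holds with $P'$ in place of $P$.*

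**Proof:**
Let $B:=1+\log_2\Gamma$. Put $\kappa_0:=0$, $\kappa_\ell:=2^{\ell-1}\eta$ for $1\le\ell\le B$, and $\kappa_{B+1}:=\infty$. For $0\le\ell\le B$, *strip* $\ell$ consists of the cells $(a,b)$ with
$$\kappa_\ell\le P_d(a-1,b)<\kappa_{\ell+1}.$$
The function $P_d$ is nonincreasing in its first argument and nondecreasing in its second. So a strip meets each row and each column in an interval. This interval is found by binary search, and its weight is obtained from four values of $P_d$.

Let $G_\ell(s)$ be the weight of strip $\ell$ in the rows $a\le s$, and let $F_\ell(t)$ be its weight in the columns $b<t$. Define $\tilde d_\ell(a,b)$ as the length of the intersection of the real intervals from $G_\ell(a-1)$ to $G_\ell(a)$ and from $F_\ell(b)$ to $F_\ell(b+1)$. This is the north-west corner rule. It produces at most $2n$ nonzero entries, which are listed by merging. With $\tilde d:=\sum_\ell\tilde d_\ell$ we have
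$$P_{\tilde d}(s,t)=\sum_{\ell=0}^B\big(F_\ell(t)-G_\ell(s)\big)^+ .$$

The difference $F_\ell(t)-G_\ell(s)$ is the weight of strip $\ell$ in the quadrant $\{a>s,\ b<t\}$ minus its weight in the opposite quadrant $\{a\le s,\ b\ge t\}$. Therefore $P_{\tilde d}(s,t)\le P_d(s,t)$, with equality if no strip meets both quadrants.

Suppose that $P_d(s,t)\ge\kappa_\ell$ with $1\le\ell\le B$. Let $t'\le t$ be minimal with $P_d(s,t')\ge\kappa_\ell$, and note that $t'\ge2$. A cell with $a>s$ and $b<t'$ satisfies $P_d(a-1,b)\le P_d(s,t'-1)<\kappa_\ell$. A cell with $a\le s$ and $b\ge t'$ satisfies $P_d(a-1,b)\ge P_d(s,t')\ge\kappa_\ell$. Thus no strip meets both quadrants of $(s,t')$, and
$$P_{\tilde d}(s,t)\ge P_{\tilde d}(s,t')=P_d(s,t')\ge\kappa_\ell .$$
The thresholds double from $\kappa_1=\eta$ to $\kappa_B=\Gamma\eta$, so the second inequality follows. For $P'$, reverse the order of the rows and of the columns. □

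**Corollary 12:** *In $\mathcal O(n\log n\log\Gamma)$ time one can list $\mathcal O(n\log\Gamma)$ hinge terms whose sum $\tilde r$ satisfies, for all $X$,*
$$\tilde r(X)\le r(X)\qquad\text{and}\qquad\min\{r(X),\Gamma\eta\}\le2\tilde r(X)+(n+1)\eta .$$

**Proof:**
Apply Lemma 11 to $d^+$ with $P$ and to $d^-$ with $P'$. The array $\tilde d^+$ vanishes for $a>b$, because there $\tilde d^+(a,b)\le P_{d^+}(a-1,b+1)=0$. Entries of $\tilde d^-$ with $a\ge b$ contribute to no arc and are dropped. Define $\tilde r(u,v)$ by (4) with the new arrays. Then $\tilde r(X)$ has the form (5).

For each arc we have $\tilde r(u,v)\le r(u,v)$. Since one of the two quadrant sums in (4) is zero, we also have $\min\{r(u,v),\Gamma\eta\}\le2\tilde r(u,v)+\eta$. Sum over the at most $n+1$ arcs of the path and use the subadditivity of $t\mapsto\min\{t,\Gamma\eta\}$ on $t\ge0$. □

To minimize a sum of hinge terms, we pass to the prefix counts $p_i:=|X\cap[1,i]|$, $0\le i\le n$. Since $|X\cap[a,b]|=p_b-p_{a-1}$, each count function takes the form
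$$h_e(p)=p_{v_e}-p_{u_e}-\theta_e,\qquad \theta_e\in\mathbb Z,\quad|\theta_e|\le n .$$
The next lemma is standard flow duality (see [2]). We include the proof because both the primal and the dual solution are needed.

**Lemma 13 (Circulation Formulation):** *Let $H(p)=\sum_ew_e\,h_e(p)^+$ have $K$ terms with nonnegative integer weights bounded by a polynomial in $n+K$. In $(n+K)^{1+o(1)}$ time one can find a minimizer $p^*$ of $H$ over $\mathbb Z^{n+1}$ and integers $0\le f_e\le w_e$ such that*
$$\sum_ef_e\,h_e(p)=H(p^*)\qquad\text{for every }p.\tag{6}$$

**Proof:**
For each term, create an arc $(u_e,v_e)$ of cost $\theta_e$ and capacity $w_e$. Compute a minimum-cost circulation $f$ by Theorem 7. By flow conservation, $\sum_ef_eh_e(p)=-\sum_ef_e\theta_e$ does not depend on $p$. This number is a lower bound on $H$.

The residual graph of $f$ has no negative cycle. Add a source with an arc of cost zero to every node, and let $p^*$ be the vector of distances from it. Then $f_e<w_e$ implies $h_e(p^*)\le0$, and $f_e>0$ implies $h_e(p^*)\ge0$. Hence $H(p^*)=\sum_ef_eh_e(p^*)$, which proves optimality and (6).

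The distances are obtained by a second call of Theorem 7. Give all arcs of the extended residual graph capacity $n+1$, and send one unit from the source to every node. A feasible flow costs at least $\sum_vp_v^*$, with equality exactly when every arc carrying flow is tight for $p^*$. A shortest path tree attains this bound. So a graph search along the arcs used by an optimal flow reaches all nodes and recovers $p^*$. □

## 5 An Almost Linear-Time Algorithm

Assume that the costs $c$ are nonnegative, and let $U>0$ satisfy $c(X)\le U$ for all $X$ and $\omega_j\le U$ for all $j$. Algorithm 1 maintains admissible multipliers and an upper bound $g$ on their duality gap.

The algorithm uses a power of two $Q$ with
$$Q\ge4(2Kn+n+1),\tag{7}$$
where $K$ bounds the length of the list $E$ in line 4. Since $K=\mathcal O(n\log Q+m)$, we can take $Q=\Theta((n+m)^3)$.

---

**Algorithm 1** Solving $(P)$ with additive error $\delta$

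1. Put $\mu:=0$ and $g:=(1+mn)U$.
2. Compute the reduced costs $r$ for $\mu$ by Lemma 9.
3. Put $\eta:=g/Q$ and $\Gamma:=4Q$, and compute $\tilde r$ by Corollary 12.
4. Let $E$ list the terms of $\tilde r$ and, for each $j$, the terms $(\omega_j-\mu_j)h_j^+$ and $\mu_j(-h_j)^+$.
5. Replace each weight $w$ in $E$ by $\min\{\eta\lfloor w/\eta\rfloor,2g\}$. Add the *box terms* $2g\,(p_i-p_{i-1}-1)^+$ and $2g\,(p_{i-1}-p_i)^+$ for $1\le i\le n$. Call the sum of all these terms $H$.
6. Apply Lemma 13 to $H/\eta$ to get $p^*$ and $f$, and multiply $f$ by $\eta$. Put $X^*:=\{i:p_i^*-p_{i-1}^*=1\}$.
7. If $3g\le\delta$, return $X^*$.
8. Let $f_j^+$ and $f_j^-$ be the values of $f$ on the terms with $h_j^+$ and $(-h_j)^+$ from line 4. Put $\mu_j:=\mu_j+f_j^+-f_j^-$ for all $j$ and $g:=3g/4$, and go to line 2.

---

**Lemma 14 (One Round):** *Suppose that $\mu$ is admissible and $\mathrm{OPT}-\Phi(\mu)\le g$ in line 2. Then $C(X^*)\le\mathrm{OPT}+3g$. Moreover, the multipliers $\mu'$ computed in line 8 are admissible and satisfy $\mathrm{OPT}-\Phi(\mu')\le3g/4$.*

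**Proof:**
Put $\Delta:=\mathrm{OPT}-\Phi(\mu)$ and $\gamma:=H(p^*)$. Let $J(X)$ denote the sum over $j$ in (3), so that $C(X)-\Phi(\mu)=r(X)+J(X)$.

*The primal solution.* At the prefix counts of any set $X$, the box terms vanish and $H\le\tilde r(X)+J(X)\le C(X)-\Phi(\mu)$. Hence $\gamma\le\Delta\le g$. As $p^*$ is integral, every term of weight $2g$ vanishes at $p^*$. In particular, all increments of $p^*$ are $0$ or $1$, so $p^*$ gives the prefix counts of $X^*$ up to a common shift.

The terms of $E$ that are positive at $X^*$ were not capped in line 5. Each of them lost less than $\eta$ in weight and has a count function of value at most $n$. Therefore
$$\tilde r(X^*)+J(X^*)\le\gamma+Kn\eta .$$
Corollary 12, with $\Gamma\eta=4g$, and (7) now give
$$\min\{r(X^*),4g\}+J(X^*)\le2\gamma+(2Kn+n+1)\eta\le2\gamma+\frac g4<4g .$$
So the minimum equals $r(X^*)$, and
$$\Delta\le C(X^*)-\Phi(\mu)\le2\gamma+\frac g4\le3g.\tag{8}$$
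Since $\Phi(\mu)\le\mathrm{OPT}$, the first claim follows.

*The new multipliers.* Line 5 does not increase any weight. Thus $0\le f_j^+\le\omega_j-\mu_j$ and $0\le f_j^-\le\mu_j$, and $\mu'$ is admissible.

Let $X$ be any set, and evaluate (6) at its prefix counts. The box terms contribute at most zero. The terms of $\tilde r$ contribute at most $\tilde r(X)\le r(X)$. The remaining terms contribute $\sum_j(\mu'_j-\mu_j)h_j(X)$. By (2),
$$\gamma\le r(X)+\sum_j(\mu'_j-\mu_j)h_j(X)=L(X,\mu')-\Phi(\mu).$$
Minimizing over $X$ gives $\Phi(\mu')\ge\Phi(\mu)+\gamma$. By (8) we have $\gamma\ge\Delta/2-g/8$, and hence
$$\mathrm{OPT}-\Phi(\mu')\le\Delta-\gamma\le\frac\Delta2+\frac g8\le\frac{3g}4 .\qquad\square$$

**Theorem 15:** *Let $c$ be nonnegative real Monge costs available in constant time, and let $U$ be given as above. For $0<\delta\le U$, a set $X$ with $C(X)\le\mathrm{OPT}+\delta$ can be found deterministically in $(n+m)^{1+o(1)}\log(2U/\delta)$ time.*

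*If the costs, the weights and $U$ are integers, then $(P)$ can be solved exactly in $(n+m)^{1+o(1)}\log(2U)$ time, using numbers with $\mathcal O(\log((n+m)U))$ bits.*

**Proof:**
We have $\Phi(0)\ge0$ and $\mathrm{OPT}\le(1+mn)U$, so the hypothesis of Lemma 14 holds in the first round. By induction it holds in every round. The algorithm stops after $\mathcal O(\log((n+m)U/\delta))$ rounds, and its error is at most $3g\le\delta$.

In each round, $H/\eta$ has $\mathcal O(n\log(n+m)+m)$ terms with integer weights at most $2Q$. Each of these weights is found with $\mathcal O(\log Q)$ comparisons, so no floor operation is needed. Lines 2–5 take $\mathcal O((n+m)\log^2(n+m))$ time, and line 6 takes $(n+m)^{1+o(1)}$ time. The factor $\log(n+m)$ in the number of rounds is absorbed in the exponent.

For integer data, $\delta=1/2$ gives an optimal set. After $t$ updates of $g$, all costs, weights and multipliers are integer multiples of $4^{-t}/Q$. Since $0\le\mu_j\le U$, their absolute values are at most $U$ times a polynomial in $n+m$. This proves the bound on the number of bits. □

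**Theorem 16:** *Consider the two-dimensional HSSP with $m$ arbitrary interval quotas. A deterministic algorithm either reports correctly that the quotas cannot be met, or returns a set that meets all of them and*

1. *is optimal, in $(n+m)^{1+o(1)}\log(2V)$ time, if the coordinates are integers;*
2. *has hypervolume within $\varepsilon V$ of the optimum, in $(n+m)^{1+o(1)}\log(2/\varepsilon)$ time, for real coordinates and any given $0<\varepsilon<1$.*

*For integer coordinates bounded by a polynomial in $n$, the exact running time is $(n+m)^{1+o(1)}$.*

**Proof:**
Sort the points and take the costs of Lemma 4. Represent each quota by the terms $2V(l-|X\cap I|)^+$ and $2V(|X\cap I|-u)^+$. A set meeting all quotas has $C(X)=V-S(X)\le V$, and every other set has $C(X)\ge2V$. Apply Theorem 15 with $U=2V$, and with $\delta=1/2$ or $\delta=\varepsilon V$, respectively. In both cases $\delta<V$. So the returned set meets the quotas whenever some set does, and it has the stated quality. □

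**Observation 17:**
Theorem 16 also holds in any fixed dimension if the points are given in an order along which each coordinate first weakly increases and then weakly decreases. Let $B_i$ be the box of $z^i$, and put $B_0=B_{n+1}=\emptyset$. For every point of the dominated region, the indices of the boxes containing it form an interval. Let $c(u,v)$ be the volume of the points whose interval lies strictly between $u$ and $v$. These costs are nonnegative and Monge, and $c(X)=V-S(X)$. Counting the contribution of each point gives
$$c(u,v)=\sum_{i=u+1}^{v-1}\operatorname{vol}(B_i)-\sum_{i=u}^{v-1}\operatorname{vol}(B_i\cap B_{i+1})+\operatorname{vol}(B_u\cap B_v),$$
so prefix sums provide constant-time access.

## 6 Lower Bounds

We first show that general quotas encode a cut problem. In the *maximum-weight closure problem* [16], the nodes of a digraph carry integer weights. One seeks a node set $Z$ of maximum weight such that no arc leaves $Z$. Minimum vertex cover in bipartite graphs is a special case.

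**Theorem 18:** *The maximum-weight closure problem with $\nu$ nodes, $M$ arcs and weights of absolute value at most $W\ge1$ reduces in linear time to the HSSP with $3\nu+1$ points, $\mathcal O(\nu+M)$ quotas and integer coordinates of size $\mathcal O(\nu W)$.*

**Proof:**
Let $\rho_i$ be the weight of node $i$, and put $D:=2W+3$. Take the points $F_i:=((i+1)D,(\nu+1-i)D)$ for $0\le i\le\nu$. For $1\le i\le\nu$, put $O_i:=(iD,(\nu+1-i)D)$ and add the points
$$A_i:=O_i+(1,\;W+2+\rho_i),\qquad B_i:=O_i+(W+2,\;1).$$
The points are nondominated and appear in the order $F_0,A_1,B_1,F_1,A_2,\dots,F_\nu$.

Use quotas to force every $F_i$ and exactly one point of each pair $A_i,B_i$. If $Z$ is the set of indices $i$ for which $A_i$ is selected, then the hypervolume is a constant plus $\sum_{i\in Z}\rho_i$.

For $i<j$, the number of selected points in the interval from $B_i$ to $A_j$ is
$$2(j-i)-1+\mathbf 1_{i\notin Z}+\mathbf 1_{j\in Z}.$$
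The lower quota $2(j-i)$ on this interval says that $i\in Z$ implies $j\in Z$. The upper quota $2(j-i)$ says that $j\in Z$ implies $i\in Z$. So one quota per arc makes the feasible sets correspond to the closures. □

Replacing the factor $(n+m)^{o(1)}$ in Theorem 16 by a polylogarithm would therefore give a near-linear algorithm for closures with polynomially bounded weights.

We now return to the plain HSSP, with the points given in arbitrary order. An algebraic computation tree *solves* it if, for every input of $n$ distinct nondominated points, the leaf reached is labeled with an optimal index set.

**Lemma 19:** *Let the input points depend affinely on $t\in\mathbb R^\nu$, each on at most one coordinate of $t$. Suppose that there are an index set $X^*$ and $\nu!$ disjoint closed boxes in $\mathbb R^\nu$ with the following properties. Every point of a box gives a valid input. At the center of each box, $X^*$ is the unique optimum. On the boundary of each box, $X^*$ is not optimal. If $\nu\ge n/5$ and $n$ is large enough, then every tree solving the HSSP has depth $\Omega(n\log n)$.*

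**Proof:**
Build the input from $t$ with $\mathcal O(n)$ operations, run the tree, and accept if it outputs $X^*$. Reject whenever a divisor is zero. The accepted set contains all centers and avoids all boundaries, so it has at least $\nu!$ connected components. Now apply Theorem 8. □

**Theorem 20:** *For every $k$ with $2\le k\le n-1$, an algebraic computation tree solving the two-dimensional HSSP for $n$ unsorted real points has depth $\Omega(n\log n)$. The implied constant does not depend on $k$.*

**Proof:**
We construct the boxes of Lemma 19, one for each permutation $\sigma$ of $1,\dots,\nu$.

*Case 1: $k\le n/2$.* For $|s|,|t|\le1/20$, consider the points
$$a(s):=\Big(\tfrac12+s,\ \tfrac34-\tfrac s2\Big),\qquad b(t):=\Big(\tfrac34+\tfrac t2,\ \tfrac12-t\Big).$$
Distinct points of these two segments are mutually nondominated. The pair $\{a(s),b(t)\}$ dominates the area
$$\tfrac12-\tfrac12(s-t)^2\ge0.495 .$$
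Two points of the same segment dominate at most $0.55\cdot0.775<0.43$.

Put $\nu:=\lfloor(n-k)/2\rfloor$ and $\xi:=1/(20n)$. Take the points $a(i\xi)$ for $0\le i\le n-k-\nu$, the point $b(-\xi/4)$, and the variable points $b(t_1),\dots,b(t_\nu)$. Shift these $n-k+2$ points to the right by $k-2$. Then add the $k-2$ points $(j,2(k-j))$ for $1\le j\le k-2$.

Each added point exclusively dominates an area of at least $2$, whereas a set containing all added points misses less than $1$ of the total area. So an optimal set consists of the added points and a pair $a(s),b(t)$ that minimizes $|s-t|$. Let $X^*$ be the set with the pair $a(0),b(-\xi/4)$.

The box for $\sigma$ has center $t_j=(\sigma(j)-\tfrac12)\xi$ and half-width $3\xi/8$. At the center, every other pair has $|s-t|\ge\xi/2$, so $X^*$ is the unique optimum. On the boundary, some pair has $|s-t|=\xi/8$, so $X^*$ is not optimal.

*Case 2: $k>n/2$.* All points lie on the line $z_1+z_2=2k+3$. Put $\nu:=\lfloor(k-1)/2\rfloor$ and $\beta:=1/(4k+6)$. The set $X^*$ consists of fixed points with first coordinates $2,4,\dots,2(k-\nu)$ and variable points with first coordinates $t_1,\dots,t_\nu$. The other $n-k\ge1$ points have second coordinates $\beta/i$ for $1\le i\le n-k$. Together they dominate an area of at most $(2k+3)\beta=1/2$.

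The box for $\sigma$ has center $t_j=2\sigma(j)+1$ and half-width $1-\beta$. At the center, each point of $X^*$ exclusively dominates an area of at least $1$, so $X^*$ is the unique optimum. On the boundary, removing a suitable variable point from $X^*$ loses $\beta(2-\beta)$. Adding the point with second coordinate $\beta$ then gains at least $2\beta$. So $X^*$ is not optimal.

In both cases the boxes are disjoint, their points give valid inputs, and $\nu\ge n/5$ for large $n$. Lemma 19 applies. □

Sorting followed by the algorithm of Chi and Lian [10] matches this bound. The two remaining cardinalities, $k=1$ and $k=n$, need only linear time.

## 7 Conclusion

For unsorted real input, the algebraic complexity of the two-dimensional HSSP is $\Theta(n\log n)$ for every nontrivial cardinality. For polynomially bounded integer coordinates, any system of interval quotas can be imposed while keeping the running time almost linear in the input size. The main step replaces the quadratic formulation by a short sequence of sparse ones, each adapted to the current multipliers.

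Two questions remain open. The exact algorithm depends on the precision of the coordinates, and we do not know whether nested or laminar quotas admit a strongly polynomial near-linear algorithm. Also, Theorem 20 relies on unsorted input and leaves open whether the plain HSSP on sorted real points can be solved in linear time for all $k$.
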